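# A ROLLING-HORIZON APPROACH UNDER UNCERTAINTY: FORECASTS SHRINK THE WORST-CASE DUALITY GAP FOR MANY RECOVERABLE UNITS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-period problems in which $n$ units with discrete decisions share $m$ resources and the data follow an arbitrary finite scenario tree. Sampling from the Lagrangian relaxation of such a problem loses $O(\sqrt{nm})$ per period, and in general no policy does better. We show that forecasts break this barrier, even though the relaxation receives the same forecasts. We assume bounded costs and consumptions, convex Lipschitz resource costs, and that each unit can reach any of its states within one period. If an exact rolling forecast covers $\mu$ periods and $n\ge m\mu^3$, a rolling-horizon algorithm exceeds the Lagrangian bound by $O(\sqrt{nm\log(1+\mu)}\,\mu^{-1/4})$ per period in expectation, for every length of the horizon. If information arrives only once every $\mu$ periods, the bound improves to $O(\sqrt{nm/\mu})$. A lower bound of order $\sqrt{nm/\mu}$ holds in both settings. The second rate is therefore optimal, while the exact exponent of $\mu$ in the first remains open.

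**Keywords.** Rolling horizon, multistage stochastic optimization, duality gap, Lagrangian relaxation, lot sizing

## 1. Introduction

Large planning problems often consist of many units, such as products or generators, that compete for a few resources in every period. The data are typically known for the next periods and uncertain afterwards. A planner therefore has to handle both the indivisibility of the decisions and the uncertainty beyond the forecast.

Glomb et al. (2022) gave a general analysis of rolling-horizon methods for deterministic problems. They showed that the classical method can be arbitrarily bad. They also showed that a safeguarded variant approaches the optimum as its window length $\mu$ grows, provided that states can be reached at bounded cost and optimal values grow with the horizon. For units whose costs per period are bounded above and away from zero, their relative error bound has order $1/\mu$, however many units there are. The method does not use any knowledge of what may happen after the window, and the authors close by asking how it can be made to hedge against uncertainty.

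A standard way to hedge is to put scenario-dependent prices on the resources, which separates the units. This Lagrangian, or fluid, relaxation and its variants are studied by Dentcheva and Römisch (2004), Adelman and Mersereau (2008) and Brown and Zhang (2022). The last paper proves asymptotic optimality of fluid policies when many units observe a common signal. The central quantity is the duality gap, which is the amount by which the best implementable policy exceeds the relaxation.

Shapley–Folkman estimates of this gap are proportional to the number of coupling constraints; see Aubin and Ekeland (1976) and Dubois-Taine and d'Aspremont (2024). Bitran and Matsuo (1986) give related error bounds for lot sizing. Under uncertainty there are $m$ coupling constraints at every node of the scenario tree, so such estimates become ineffective. Sampling the units independently avoids this dependence and loses $O(\sqrt{nm})$ per period. Bonnans et al. (2023) obtain better rates for smooth coupling costs, but overtime and shortage costs have kinks.

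Lookahead is known to improve performance in particular queueing and loss systems (Spencer et al. (2014), Bray (2026)). We know of no earlier general duality gap bound for multistage stochastic problems that improves with the forecast length. It is not evident that one exists. The relaxation uses the forecast too, and may change the next decision of every unit whenever news about the end of the window arrives. Its sampling error can thus be unpredictable even one period ahead.

Our contribution is to prove such bounds. We assume bounded costs and consumptions, convex Lipschitz resource costs, one-period recoverability of each unit, and $n\ge m\mu^3$. For horizons of at least $2\mu$ periods, the worst-case gap per period is as follows.

| Information | Upper bound | Lower bound |
|---|---|---|
| Exact rolling forecast of $\mu$ periods | $O(\sqrt{nm\log(1+\mu)}\,\mu^{-1/4})$ | $\Omega(\sqrt{nm/\mu})$ |
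| Exact forecast issued every $\mu$ periods, no news in between | $O(\sqrt{nm/\mu})$ | $\Omega(\sqrt{nm/\mu})$ |

One algorithm attains both upper bounds. The units may all differ, and the data need not be independent, stationary or mixing. Without recoverability, the gap per period can have order $\sqrt{nm}$ for every $\mu$.

Section 2 introduces the model, the lower bound and the algorithm. Section 3 treats rolling forecasts and Section 4 blockwise forecasts. Section 5 applies the results to lot sizing, and Section 6 discusses what remains open.

## 2. A rolling-horizon framework for coupled units under uncertainty

Let $T$ be a multiple of $\mu$. We call the sets $\{1,\dots,\mu\},\{\mu+1,\dots,2\mu\},\dots$ of periods *blocks*. Uncertainty is described by a finite probability space with scenarios $\omega$ and a filtration $\mathcal F_1\subseteq\dots\subseteq\mathcal F_T$. Here $\mathcal F_t$ is the information available when period $t$ is decided.

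Unit $i\in\{1,\dots,n\}$ has finite nonempty state sets $\Xi^i_1,\dots,\Xi^i_{T+1}$. The *data* of period $t$ are $\mathcal F_t$-measurable. They consist of a resource cost $\psi_t:\mathbb R^m\to\mathbb R$ and a finite set $X^i_t$ of decisions for each unit. A decision $x\in X^i_t$ has a start state in $\Xi^i_t$, an end state in $\Xi^i_{t+1}$, a cost $f(x)$ and a consumption $a(x)\in\mathbb R^m$. We write $v(x)=(f(x),a(x))$.

A *plan* of a unit is a sequence of decisions, each starting in the end state of its predecessor. A *policy* is a plan whose $t$-th decision is $\mathcal F_t$-measurable for all $t$. The problem is to choose one policy per unit:

$$z^*=\min\ \mathbb E\sum_{t=1}^T\Big[\sum_i f(x^i_t)+\psi_t\Big(\sum_i a(x^i_t)\Big)\Big].\tag{1}$$

We assume the following in every scenario.

**(A1)** Decisions are bounded: $\|v(x)\|_1\le1$.

**(A2)** Each $\psi_t$ is convex, and $|\psi_t(y)-\psi_t(y')|\le\|y-y'\|_1$.

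The constants 1 only fix the units of measurement.

**(A3)** Units are recoverable: for every start state in $\Xi^i_t$ and end state in $\Xi^i_{t+1}$, some decision in $X^i_t$ connects them.

Together with (A1), this is the hypothesis of Observation 2 in Glomb et al. (2022), imposed on each unit.

**(A4)** The data of each block are known in its first period.

This holds for a *rolling forecast*, by which we mean that the data of periods $t,\dots,t+\mu-1$ are $\mathcal F_t$-measurable for every $t$. Arbitrary news about later data may arrive in any period. Such news is excluded only where we explicitly add the next assumption.

**(A5)** Information arrives blockwise: $\mathcal F_t$ is constant on each block.

In the relaxation, unit $i$ chooses a distribution $\pi_i$ over its policies, and resource costs are charged on mean consumption. Let $Y^i\sim\pi_i$ be independent of each other and of $\omega$. Then

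$$z^R=\min_\pi\ \mathbb E\sum_{t=1}^T\Big[\sum_i f(Y^i_t)+\psi_t(y_t)\Big],\qquad y_t=\sum_i\mathbb E[a(Y^i_t)\mid\omega].\tag{2}$$

Clearly $z^R\le z^*$. By the minimax theorem, $z^R$ is the Lagrangian bound with one price vector per node of the scenario tree.

For independent random vectors $U_i\in\mathbb R^m$ and arbitrary constants $u_i\in\mathbb R^m$, the Cauchy–Schwarz inequality gives

$$\mathbb E\Big\|\sum_i(U_i-\mathbb EU_i)\Big\|_1\le\Big(m\sum_i\mathbb E\|U_i-u_i\|_2^2\Big)^{1/2}.\tag{3}$$

Executing the policies $Y^i$ therefore yields the standard estimate $z^*-z^R\le T\sqrt{nm}$. We first limit how much a forecast can improve it.

**Theorem 1.** *Let $n\ge m\mu$. There is an instance with a rolling forecast satisfying (A1)–(A4), and an instance satisfying (A1)–(A5), for which*

$$z^*-z^R\ge\tfrac1{10}(T-\mu)\sqrt{nm/\mu}.$$

*Proof.* Form $m\mu$ groups of $g=\lfloor n/(m\mu)\rfloor$ units, indexed by a resource $j$ and a residue $c$ modulo $\mu$. The remaining units have no cost or consumption. Group $(j,c)$ is active in the periods $t\equiv c$.

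The states are $\pm1$. Changing the state costs $1/2$, and keeping it is free. An active unit $i$ with end state $\vartheta$ consumes $\vartheta\zeta^i_t/4$ of resource $j$, where the $\zeta^i_t$ are independent fair signs. There is no other consumption, and $\psi_t=\|\cdot\|_1$. Let $\mathcal F_t$ be generated by the data up to period $t+\mu-1$ in the first instance, and up to the end of the current block in the second.

All costs are nonnegative. Mixing the two constant plans equally gives $z^R=0$.

Consider any policies and a group that is active in a period $t>\mu$. Its end states $\vartheta^i$ in period $t-\mu$ are independent of the signs $\zeta^i_t$. Without state changes, its resource cost in period $t$ would be $\frac14|\sum_i\vartheta^i\zeta^i_t|$. Each change in periods $t-\mu+1,\dots,t$ lowers this amount by at most $1/2$ and costs $1/2$. These ranges are disjoint for different activations of the group.

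A sum $S$ of $g$ fair signs satisfies $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge\sqrt{g/3}$. Hence $z^*\ge\frac14(T-\mu)m\sqrt{g/3}$. Since $g\ge n/(2m\mu)$, the claim follows. □

**Remark 1.** Recoverability cannot be dropped. Forbid state changes in this construction and use $m$ groups that are always active. The states are then fixed in period 1, and the same computation gives a gap of at least $\frac1{10}(T-\mu)\sqrt{nm}$.

Our algorithm draws $Y=(Y^1,\dots,Y^n)$ once from an optimal solution of (2). We call these policies *anchors*. They provide the hedge against uncertainty, and the algorithm corrects their sampling error block by block.

Let $B$ be a block with first period $b$. A *proposal* for unit $i$ is an adapted sequence $x=(x_t)_{t\in B}$ with $x_t\in X^i_t$, whose states need not match. It has a *break* at $t>b$ if $x_t$ does not start in the end state of $x_{t-1}$. In each scenario we charge

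$$h_i(x)=2\cdot(\text{number of breaks of }x)+5\cdot\mathbb 1\{x_t\ne Y^i_t\text{ for some }t\in B\}.$$

The block problem chooses a distribution $q_i$ over proposals for each unit. With $x^i\sim q_i$, it reads

$$L_B=\min_q\ \mathbb E\Big[\sum_i h_i(x^i)+\sum_{t\in B}\Big(\sum_i f(x^i_t)+\psi_t\Big(\sum_i\mathbb E_{q_i}a(x^i_t)\Big)\Big)\,\Big|\,\mathcal F_b,Y\Big].\tag{4}$$

**Algorithm 1** Anchored rolling horizon

1. Solve (2) and draw the anchors $Y^i\sim\pi_i$ independently.
2. At the start of each block, solve (4) and draw proposals $x^i\sim q_i$ independently.
3. In period $t$, unit $i$ executes $x^i_t$ if $t=1$ or if it is in the start state of $x^i_t$. Otherwise it makes a *repair*: by (A3), it moves from its current state to the end state of $x^i_t$.

The algorithm returns feasible policies and solves only convex programs.

Fix a block $B$ and an atom of $\mathcal F_b$. Conditional on this atom, let $z_B$ be the expected contribution of $B$ to the objective of (2) at $\pi$. Define the *block excess* by

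$$\Delta=\mathbb E_YL_B-z_B.$$

**Lemma 1.** *Assume (A1)–(A4), and let $\varepsilon\ge0$. If $\Delta\le\mu\varepsilon$ for all blocks and atoms, then the expected cost of Algorithm 1, and hence $z^*$, is at most $z^R+T(\varepsilon+2\sqrt{m\mu\varepsilon})$.*

*Proof.* The hypothesis gives $\sum_B\mathbb EL_B\le z^R+T\varepsilon$. Let $K_B$ be the number of units whose proposal differs from the anchor in block $B$.

A repair occurs only at a break, or at a block boundary next to a block in which the unit differs from its anchor. It changes the vector $v$ of that unit by at most 2 in the 1-norm. Thus all repairs together change these vectors by at most

$$\sum_B\Big(\sum_ih_i(x^i)-K_B\Big).$$

The distributions of the executed policies are feasible for (2). Evaluate them using Jensen's inequality over $Y$, and use (A2) to account for the repairs. This gives

$$z^R\le\sum_B\mathbb EL_B-\sum_B\mathbb EK_B,$$

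so $\sum_B\mathbb EK_B\le T\varepsilon$.

The actual expected cost is at most $\sum_B\mathbb EL_B$ plus the expected 1-norm of the sampling error of the proposals, summed over the periods. Given $(\omega,Y)$, the proposals are independent. Apply (3) with $U_i=a(x^i_t)$ and $u_i=a(Y^i_t)$. The total error is at most

$$\sum_B2\mu\sqrt{m\,\mathbb EK_B}\le2\mu\sqrt{m\,(T/\mu)\,T\varepsilon}=2T\sqrt{m\mu\varepsilon}.$$

Finally, some outcome of the random draws is at least as good as their average, which bounds $z^*$. □

## 3. A quality guarantee for rolling forecasts

In this section we assume (A1)–(A4). We fix a block $B$ and condition throughout on an atom of $\mathcal F_b$. The data of $B$ are then deterministic, although the anchors still react to news about later periods.

We estimate $\Delta$ twice, using the optimal prices of (4). The first estimate shows that sampling error is expensive only if the prices are large in directions in which the units can vary their plans. The second shows that the units could profit from such prices.

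Let $\psi_t^*$ be the convex conjugate of $\psi_t$. By (A2),

$$\psi_t(y)=\max_{\|\lambda\|_\infty\le1}\big(\langle\lambda,y\rangle-\psi^*_t(\lambda)\big).$$

Apply the minimax theorem to (4) for each value of $Y$. We obtain prices $\lambda_t\in[-1,1]^m$ that are measurable with respect to $\mathcal G_t=\sigma(\mathcal F_t,Y)$. With $p_t=(1,\lambda_t)$, they satisfy

$$\mathbb EL_B\le\mathbb E\Big[\sum_i\Big(h_i(x^i)+\sum_{t\in B}\langle p_t,v(x^i_t)\rangle\Big)-\sum_{t\in B}\psi^*_t(\lambda_t)\Big]\tag{5}$$

for all randomized proposals $x^i$, which may depend on $Y$.

Put $k=\lceil\sqrt\mu\rceil$, and split $B$ into at most $k$ intervals of length at most $k$. For such an interval $I$, define

$$P=(p_t)_{t\in I},\qquad V^i=(v(Y^i_t))_{t\in I}.$$

These vectors have dimension $r=(m+1)|I|\le2mk$. They satisfy $\|P\|_\infty\le1$, $\|V^i\|_1\le k$ and $\|V^i\|_2^2\le k$. For $t\in I$, let

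$$P_t=\mathbb E[P\mid\mathcal G_t],\qquad M^i_t=\mathbb E[V^i\mid\mathcal F_t,Y^i],\qquad\eta^i_t=M^i_t-M^i_{t-1}.$$

If $t$ is the first period of $I$, we use the conventions $P_{t-1}=0$ and $M^i_{t-1}=\mathbb EV^i$. Then $V^i=\mathbb EV^i+\sum_{t\in I}\eta^i_t$. Finally, set

$$\Gamma_t=\frac1n\sum_i\mathbb E\big[\eta^i_t(\eta^i_t)^\top\big],\qquad Q_I=\sum_{t\in I}\mathbb E\big[P_t^\top\Gamma_tP_t\big].$$

The next proof uses the log-determinant potential known from online learning; see Hazan et al. (2007).

**Lemma 2.** *The block excess satisfies*

$$\Delta\le\sqrt{2nmk\log(1+k)}\ \sum_I\sqrt{1+Q_I}.$$

*Proof.* Insert the anchors into (5). Their charges vanish. Since $\psi_t(y_t)\ge\langle\lambda_t,y_t\rangle-\psi^*_t(\lambda_t)$, we obtain

$$\Delta\le\sum_I\mathbb E\Big\langle P,\sum_i\big(V^i-\mathbb E[V^i\mid\omega]\big)\Big\rangle.\tag{6}$$

Fix $I$ and put $d_t=\sum_i(\eta^i_t-\mathbb E[\eta^i_t\mid\omega])$. This vector is $\mathcal G_t$-measurable. Given $\omega$, its summands are independent and centered, so

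$$\mathbb E[d_td_t^\top]\preceq n\Gamma_t.$$

If $t$ is not the first period of $I$, then $\eta^i_t$ has conditional mean zero given $\mathcal F_{t-1}$ for every value of $Y^i$. Hence $\mathbb E[d_t\mid\mathcal G_{t-1}]=0$. The term of $I$ in (6) therefore equals

$$\sum_{t\in I}\mathbb E\langle P,d_t\rangle=\sum_{t\in I}\mathbb E\langle P_t-P_{t-1},d_t\rangle.\tag{7}$$

Define the deterministic positive definite matrices

$$S_t=\tfrac1r\,\mathrm{Id}+\sum_{u\in I,\,u\ge t}\Gamma_u.$$

Orthogonality of the increments of $P_t$ and an exchange of summations give

$$\sum_t\mathbb E\big[(P_t-P_{t-1})^\top S_t(P_t-P_{t-1})\big]=\tfrac1r\mathbb E\|P\|_2^2+Q_I\le1+Q_I.\tag{8}$$

Applying $1-s\le-\log s$ to the eigenvalues of $S_t^{-1}S_{t+1}$ shows that

$$\operatorname{tr}(S_t^{-1}\Gamma_t)\le\log\det S_t-\log\det S_{t+1}.$$

Moreover, $\sum_t\operatorname{tr}\Gamma_t=\frac1n\sum_i\mathbb E\|V^i-\mathbb EV^i\|_2^2\le k$. Telescoping and the arithmetic–geometric mean inequality yield

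$$\sum_t\mathbb E\big[d_t^\top S_t^{-1}d_t\big]\le n\log\det\Big(\mathrm{Id}+r\sum_t\Gamma_t\Big)\le nr\log(1+k).\tag{9}$$

Apply the Cauchy–Schwarz inequality to (7), using (8) and (9), and sum over $I$. □

The forecast enters in the second estimate. Because the data of the block are known, a unit can follow the plan of a simulated scenario, and it can steer the simulation in response to the true prices.

**Lemma 3.** *The block excess satisfies*

$$\Delta\le n\Big(\frac{21}4-\frac1{20k}\sum_IQ_I\Big).$$

*Proof.* We construct a randomized proposal for a fixed unit $i$. Let $(\omega',Y')$ be a copy of $(\omega,Y^i)$ that is independent of $(\omega,Y)$. The *simulated history* $H_t$ consists of $Y'$ and the atom of $\mathcal F_t$ containing $\omega'$. It determines the decisions $Y'_u(\omega')$ for $b\le u\le t$. Their states match, and by (A4) they are available in the true scenario with the same costs and consumptions. Write $V',M'_t,\eta'_t$ for the simulated versions of $V^i,M^i_t,\eta^i_t$.

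*Step 1: a bounded martingale.* Fix an interval $I$ with last period $e$, and define

$$N_t=\sum_{u\in I,\,u\le t}\langle P_u,\eta'_u\rangle.$$

For fixed $(\omega,Y)$, this is a mean-zero martingale with respect to the simulated history. Its increments have absolute value at most $2k$. The average of $\mathbb EN_e^2$ over the units equals $Q_I$.

Let $\tau$ be the first $t\in I$ with $|N_t|>2k$, or $\tau=e$ if there is none. Put $\tilde N_t=N_{\min(t,\tau)}$ and $\beta_I=\mathbb E\tilde N_e^2$. Then $|\tilde N_t|\le4k$ and $\Pr(\tau<e)\le\beta_I/(4k^2)$.

The event $\{\tau<u\}$ is determined by $\mathcal G_u$ and the simulation, and $P_u$ is the conditional mean of $P$ given both. Jensen's inequality and orthogonality give

$$\begin{aligned}\mathbb EN_e^2-\beta_I&=\sum_u\mathbb E\big[\mathbb 1_{\{\tau<u\}}\langle P_u,\eta'_u\rangle^2\big]\\&\le\sum_u\mathbb E\big[\mathbb 1_{\{\tau<u\}}\langle P,\eta'_u\rangle^2\big]\\&=\mathbb E\langle P,V'-M'_\tau\rangle^2\le k^2\Pr(\tau<e).\end{aligned}$$

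The last inequality holds because $\langle P,V'\rangle\in[-k,k]$, so its conditional variance is at most $k^2$. Consequently,

$$\beta_I\ge\tfrac45\,\mathbb EN_e^2.\tag{10}$$

The same conditioning shows that

$$\mathbb E\big[\tilde N_e\langle P,V'\rangle\big]=\sum_u\mathbb E\big[\mathbb 1_{\{\tau\ge u\}}\langle P_u,\eta'_u\rangle\langle P,\eta'_u\rangle\big]=\beta_I.\tag{11}$$

*Step 2: steering the simulation.* On each interval, put $w_t=1-\tilde N_t/(8k)$. This number lies in $[\frac12,\frac32]$ and is determined by $\mathcal G_t$ and $H_t$. For fixed $(\omega,Y)$, it is a martingale with mean one on that interval.

Using private randomness, we generate histories $\hat H_t$ whose law, given $(\omega,Y)$, has density $w_t$ with respect to the law of $H_t$.

- In period $b$, draw $\hat H_b$ directly from this law.
- Within an interval, move from a history $H$ to an extension $H^+$ with probability $\Pr(H^+\mid H)\,w_t(H^+)/w_{t-1}(H)$. These probabilities sum to one by the martingale property.
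- In the first period $t$ of a later interval, first extend the history with the unmodified probabilities. The result has density $w_{t-1}$. Then use a maximal coupling to pass to density $w_t$.

All these steps use only $\mathcal G_t$ and the private randomness. Let $x^i_t$ be the period-$t$ decision of $\hat H_t$. This defines a randomized proposal.

A break can occur only when a maximal coupling changes the history. At the start $t$ of an interval, this has probability

$$\tfrac12\mathbb E|w_t-w_{t-1}|\le\tfrac12\mathbb E|w_t-1|+\tfrac12\mathbb E|w_{t-1}-1|.$$

For $t\in I$ we have $\mathbb E|w_t-1|\le\sqrt{\beta_I}/(8k)$. Each interval has at most two boundaries, so

$$\mathbb Eh_i(x^i)\le5+\frac1{8k}\sum_I2\sqrt{\beta_I}.\tag{12}$$

*Step 3: evaluating the proposal.* The martingale property of $w_t$ and (11) imply

$$\mathbb E\sum_{t\in I}\langle p_t,v(x^i_t)\rangle=\mathbb E\big[w_e\langle P,V'\rangle\big]=\mathbb E\langle P,\mathbb EV^i\rangle-\frac{\beta_I}{8k}.\tag{13}$$

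Insert the proposals of all units into (5). The first terms on the right of (13), together with the conjugates, contribute

$$\sum_{t\in B}\Big(\sum_i\mathbb Ef(Y^i_t)+\mathbb E\big[\langle\lambda_t,\mathbb Ey_t\rangle-\psi^*_t(\lambda_t)\big]\Big)\le\sum_{t\in B}\Big(\sum_i\mathbb Ef(Y^i_t)+\psi_t(\mathbb Ey_t)\Big)\le z_B.$$

The last step is Jensen's inequality, which applies because $\psi_t$ is deterministic on our atom.

We have $2\sqrt\beta-\beta\le2-\beta/2$, and there are at most $k$ intervals. By (10), (12) and (13), the remaining contribution of unit $i$ is therefore at most

$$5+\frac1{8k}\sum_I\big(2\sqrt{\beta_I}-\beta_I\big)\le\frac{21}4-\frac1{20k}\sum_I\mathbb EN_e^2.$$

Summing over the units proves the lemma. □

**Theorem 2.** *Assume (A1)–(A4) and $n\ge m\mu^3$. Then the expected cost of Algorithm 1, and hence $z^*$, is at most*

$$z^R+126\,T\,\frac{\sqrt{nm\log(1+\mu)}}{\mu^{1/4}}.$$

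*In particular, this holds for a rolling forecast of $\mu$ periods.*

*Proof.* Suppose that $\Delta>0$. Lemma 3 then gives $\sum_IQ_I\le105k$. By the Cauchy–Schwarz inequality, $\sum_I\sqrt{1+Q_I}\le\sqrt{106}\,k$. Lemma 2 and $k\le\min(\mu,2\sqrt\mu)$ yield

$$\Delta\le\sqrt{212\,nm\log(1+k)}\;k^{3/2}\le42\sqrt{nm\log(1+\mu)}\;\mu^{3/4}.$$

This also holds if $\Delta\le0$. Thus Lemma 1 applies with $\varepsilon=42\sqrt{nm\log(1+\mu)}\,\mu^{-1/4}$. Since $\varepsilon\ge\sqrt{nm/\mu}\ge m\mu$, we have $\varepsilon+2\sqrt{m\mu\varepsilon}\le3\varepsilon$. □

## 4. The optimal guarantee for blockwise forecasts

Under (A5), the block problem (4) is deterministic, and we can match Theorem 1. We use the following form of the Vapnik–Chervonenkis bound; see Vershynin (2018), Section 8.3. There is an absolute constant $C_0$ such that, for all $Z_1,\dots,Z_J\in\mathbb R^r$ and independent fair signs $s_j$,

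$$\mathbb E\sup_{\lambda\in\mathbb R^r,\ \theta\in\mathbb R}\ \sum_js_j\mathbb 1\{\langle\lambda,Z_j\rangle>\theta\}\le C_0\sqrt{Jr}.\tag{14}$$

**Lemma 4.** *For such vectors and signs,*

$$\mathbb E\min\Big\{\sum_j|\gamma_j-s_j|:\ \gamma\in[-1,1]^J,\ \sum_j\gamma_jZ_j=0\Big\}\le2C_0\sqrt{Jr}.$$

*Proof.* The linear program is feasible, since $\gamma=0$ is allowed. By duality, its value is

$$\sup_\lambda\sum_j\min_{|\gamma_j|\le1}\big(|\gamma_j-s_j|+\gamma_j\langle\lambda,Z_j\rangle\big).$$

Trying $\gamma_j=s_j$ and $\gamma_j=0$ bounds the $j$-th term by $\min(s_j\langle\lambda,Z_j\rangle,1)$. This is at most $s_j\varphi(\langle\lambda,Z_j\rangle)$, where

$$\varphi(u)=\max(-1,\min(u,1))=-1+\int_{-1}^1\mathbb 1\{u>\theta\}\,d\theta.$$

Now use $\mathbb E\sum_js_j=0$ and (14). □

The next proof rounds by repeated halving, an idea from discrepancy theory (Lovász et al. (1986)).

**Theorem 3.** *Assume (A1)–(A5) and $n\ge m\mu^3$. For an absolute constant $C$, the expected cost of Algorithm 1, and hence $z^*$, is at most*

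$$z^R+C\,T\sqrt{nm/\mu}.$$

*Proof.* Fix a block and an atom of $\mathcal F_b$. Each policy now determines a deterministic plan on $B$. Associate with it the vector of its total cost and all its consumptions in $B$, which has dimension $r=m\mu+1$.

We show that $\Delta\le10C_0\sqrt{nr}$ for every choice of $\pi$, optimal or not. For fixed $Y$, the value $L_B$ does not depend on $\pi$. Hence $\Delta$ is continuous in $\pi$, and we may assume that all probabilities are multiples of $2^{-\ell}$ for some $\ell$.

Represent $\pi_i$ by $2^\ell$ equally weighted slots. Each slot has a *label*, which is a policy, and a *content*, which is a distribution over policies. Initially the content is concentrated on the label. The *defect* of a slot is the probability that its content assigns to other policies.

Suppose that every unit has $2^\nu$ slots, where $\nu\ge1$. Pair the slots within each unit, which gives $J=n2^{\nu-1}$ pairs. Let $Z_j$ be the mean vector of the first content of pair $j$ minus that of the second. Draw fresh signs $s_j$, and take a minimizer $\gamma$ from Lemma 4. Replace pair $j$ by a single slot.

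- Its label is the first label if $s_j=1$, and the second otherwise.
- Its content mixes the two contents with weights $(1+\gamma_j)/2$ and $(1-\gamma_j)/2$.

Since $\sum_j\gamma_jZ_j=0$, this preserves the sum over the units of the average mean vector of their slots. The new defect is at most the defect of the slot whose label was kept, plus $|\gamma_j-s_j|/2$.

Let $D_\nu$ be the expected total defect when each unit has $2^\nu$ slots. Then $D_\ell=0$ and

$$D_{\nu-1}\le\tfrac12D_\nu+C_0\sqrt{n2^{\nu-1}r}.$$

Summing the resulting geometric series gives $D_0\le4C_0\sqrt{nr}$.

The final labels are independent with laws $\pi_i$, so we may take them as the anchors. The final contents form a solution of (4) without breaks. They have the same total mean cost and the same total mean consumptions as $\pi$. Their expected charge is at most $5D_0$. It follows that

$$\Delta\le20C_0\sqrt{nr}\le20C_0\sqrt{2nm\mu}.$$

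The constant here is $20C_0$ rather than the $10C_0$ announced above, and this is the estimate we use. Apply Lemma 1 with $\varepsilon=\max(1,20\sqrt2\,C_0)\sqrt{nm/\mu}$, noting again that $\varepsilon\ge m\mu$. □

Theorems 1 and 3 show that, under (A1)–(A5) with $n\ge m\mu^3$ and $T\ge2\mu$, the worst-case duality gap is $\Theta(T\sqrt{nm/\mu})$.

**Remark 2.** Consider any instance satisfying (A1)–(A3) with $n\ge m\mu^3$, without a forecast assumption. Suppose that the planner receives all information $\mu-1$ periods earlier. The planner can then use, throughout each block, the information originally available in its last period. This filtration satisfies (A4) and (A5), and its relaxed value is at most the original $z^R$. By Theorem 3, the better informed planner comes within $CT\sqrt{nm/\mu}$ of the original Lagrangian bound.

## 5. Solving multi-item lot-sizing problems under uncertainty

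Consider $n$ items that are produced on $m$ machines. Each item starts without stock and has bounded integer inventory and lot sizes. Production incurs setup and unit costs, and it uses setup and processing time. Machine time beyond the regular capacity is paid as overtime. Pieces can also be bought or discarded, in quantities sufficient to reach any admissible inventory.

Demands are bounded positive integers, and all costs are nonnegative. Demands, costs, processing times and capacities may be random and arbitrarily correlated across items and periods.

The units are the items, and their states are the inventories. Buying and discarding give (A3). Value machine time at the largest overtime rate, and let $M$ bound the cost plus the valued machine time of one item in one period. After division by $M$, assumptions (A1) and (A2) hold.

**Corollary 1.** *Suppose that producing or buying a piece costs at least $c>0$, that a rolling forecast of $\mu$ periods is available, and that $n\ge m\mu^3$. Then the expected cost of Algorithm 1 is at most*

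$$1+\frac{126M}{c}\sqrt{\frac{m\log(1+\mu)}n}\ \mu^{-1/4}$$

*times that of the best nonanticipative production policy, for every $T$ divisible by $\mu$.*

*Proof.* Every plan of an item must procure at least $T$ pieces. Hence $z^*\ge z^R\ge cnT$ in the original units. Apply Theorem 2. □

For fixed $m$, $\mu$ and $M/c$, this ratio tends to one as the number of items grows. A longer forecast improves the bound further. The benchmark is the best policy with the same information, whereas Glomb et al. (2022) compare with the deterministic optimum.

## 6. Conclusion, Outlook

For many recoverable units, forecasts reduce the worst-case duality gap below the $\sqrt{nm}$ per period lost by independent sampling. This remains true when the relaxation sees the same forecasts and news arrives in every period. Anchors drawn from the relaxation turn this fact into a rolling-horizon algorithm whose error per period does not depend on the horizon or on the scenario tree.

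The analysis is sharp for blockwise forecasts. For rolling forecasts we have not determined the exact rate, and its exponent of $1/\mu$ lies between $1/4$ and $1/2$. The results concern orders of growth, and the constants are too large to predict practical gaps.

We make no claim about running time, since (2) is a convex program on the whole scenario tree. The bounds are also uninformative for tail assignment, where the number of shared constraints per period is comparable to the fleet size. Extensions to that setting and to inexact forecasts remain open.
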